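# Hidden Abandonment: The Cost of Learning the Click Efficiency Ranking from Few Distinct Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting ads or documents by Click Efficiency (CE) is optimal when the click and abandonment probabilities of every entity are known. A click log, however, does not show where a user abandoned the list. We ask how much data it takes to learn the ranking from clicks alone. There are $N$ entities with known utilities in $[0,1]$, and the user passes the whole list with at least a fixed constant probability. The learner may display $m$ distinct rankings, chosen adaptively and interleaved freely.

We find three regimes. For $m\le 2$ and $N\ge3$, no amount of data makes the worst-case loss vanish. For $3\le m\le(1-\delta)N$, with $\delta>0$ fixed, reaching a small expected loss $\varepsilon$ takes $\Theta(N^3/(m\varepsilon^3))$ impressions. For $m\ge N$ it takes $\Theta(N^2/\varepsilon^2)$. For each fixed $N\ge4$, the exponent of $1/\varepsilon$ drops from three to two exactly at $m=N$. If the point of abandonment is logged, one ranking suffices and the cost is $\Theta(N/\varepsilon^2)$. The lower bounds hold even with equal utilities, and polynomial-time learners attain the upper bounds.

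## 1. Introduction

A user reading a ranked list may click the current entity, abandon the list, or move down. Balakrishnan and Kambhampati [4] showed that expected utility in this model is maximized by sorting on

$$CE=\frac{\text{utility}\times\text{click probability}}{\text{click probability}+\text{abandonment probability}}.$$

Their ad auction uses the same ratio, and they name the learning of abandonment probabilities from click logs as a problem for future work. This paper shows how far that program can go.

Two features of click logs matter:

1. **Hidden Abandonment:** A session without a click does not say where the user left. An entity's abandonment probability shows only in the clicks lost by the entities below it.
2. **Limited Variety:** A log may hold many impressions of a query but only a few orderings of its results, for example one for each arm of an experiment.

We study the utility lost, relative to the CE ranking, after $T$ impressions of at most $m$ distinct rankings of $N$ entities. Utilities are known and lie in $[0,1]$. We assume *patient* users, who pass the entire list with at least a fixed constant probability. Every entity is then viewed often, so the difficulty is not a lack of exposure. The table gives the minimax expected loss up to constant factors, with each entry capped at 1.

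| Feedback | Distinct rankings | Loss | Impressions for small loss $\varepsilon$ |
|---|---|---|---|
| Clicks | $m\le2$, with $N\ge3$ | $1$ | unattainable |
| Clicks | $3\le m\le(1-\delta)N$, $\delta$ fixed | $N/(mT)^{1/3}$ | $N^3/(m\varepsilon^3)$ |
| Clicks | $m\ge N$ | $N/\sqrt T$ | $N^2/\varepsilon^2$ |
| Clicks and abandonment | any $m\ge1$ | $\sqrt{N/T}$ | $N/\varepsilon^2$ |

**The Cube Root:** The second row is the main result. The model has only $2N$ parameters, so a square-root rate might be expected. But a frequently clicked entity reveals only one linear equation about the others per ranking. With fewer than $N$ rankings, the remaining directions must be learned from rarely clicked entities. The hardest instances make those entities just valuable enough to matter.

**The Threshold:** For each fixed $N\ge4$, the cube-root rate persists at $m=N-1$ and disappears at $m=N$. When $m<N$ and $m/N\to1$, we determine the exponent of $T$ but not the dependence on $N$.

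For patient users, the contributions are:

1. A lower bound on the trade-off between impressions and distinct rankings, valid for adaptive learners.
2. Polynomial-time learners that match the lower bounds in the table with no logarithmic gap.
3. Two exact thresholds for fixed $N\ge4$: three rankings for vanishing loss, and $N$ rankings for the square-root rate.
4. A tight comparison with logs that record abandonment.

Section 2 reviews earlier work, and Section 3 defines the problem. Sections 4 and 5 give the lower and upper bounds. Section 6 treats logged abandonment, and Section 7 concludes. Complete proofs are in the Appendix.

## 2. Related Work

The optimal order for known parameters is due to Balakrishnan and Kambhampati [4] and, in the Markovian model of sponsored search, to Aggarwal et al. [3] and Kempe and Mahdian [12].

Cascading bandits were studied by Kveton et al. [13]. Vial et al. [17] showed that their minimax regret is $\tilde\Theta(\sqrt{NT})$ when the list holds a small enough fraction of the items. That model has no abandonment, so the learner knows which items were examined.

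The closest learning model is that of Cao and Sun [5], who obtain regret $O(N\sqrt{T\log T})$ with a single abandonment parameter and observed abandonment. Chen et al. [6] and Yasuda et al. [18] consider browsing depths that do not depend on the displayed items. Gatti et al. [9] allow unknown ad-dependent continuation probabilities. Their linear regret bound concerns dominant-strategy truthful mechanisms, whereas our bounds are statistical and apply to every learner.

Adjacent swaps [15] and logs from several rankers [2] are established ways of handling position bias. Our three-ranking learner borrows the swaps. Simchi-Levi and Xu [16] found phase transitions in bandit regret under a budget on switches. Here switching is free, and only the number of different rankings is limited. We know of no earlier bound on this trade-off for hidden, entity-dependent abandonment.

Several tools are borrowed. The weighing designs go back to Hotelling [11]. The log-determinant martingale argument is of the kind used in [1, 14]. Lemma 1 is in the spirit of the van Trees inequality [10], but allows a subspace chosen after the data are seen. Theorem 3 parallels lower bounds for linear bandits [8].

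## 3. Click Model and Learning Problem

There are $N\ge2$ entities. Entity $i$ has a known utility $u_i\in[0,1]$, an unknown click probability (perceived relevance) $c_i$, and an unknown abandonment probability $\gamma_i$. A click or an abandonment ends the session. Put $\mu_i=c_i+\gamma_i$, and call $h_i=-\ln(1-\mu_i)$ the *hazard* of $i$. We write $c(A)$ and $h(A)$ for sums over a set $A$.

Under a ranking $\sigma$ of all the entities, the click probabilities and the expected utility are

$$P_i(\sigma)=c_i\exp\Big(-\sum_{j\text{ above }i}h_j\Big),\qquad V(\sigma)=\sum_i u_iP_i(\sigma). \tag{1}$$

Decreasing order of $s_i=u_ic_i/\mu_i$ maximizes $V$ [4, Theorem 1]. We set $s_i=0$ if $\mu_i=0$. The *loss* of $\sigma$ is $\max_{\sigma'}V(\sigma')-V(\sigma)$, which is at most 1.

Fix a known constant $H\ge\ln2$. An instance is *patient* if $\sum_i h_i\le H$. Constants in asymptotic notation may depend on $H$. In a patient instance, $e^{-H}c_i\le P_i(\sigma)\le c_i$ and $\sum_i\mu_i\le H$.

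A learner displays a ranking to each of $T$ independent users. After each impression it sees which entity was clicked, or that none was. It may randomize and use all earlier observations, but it may display at most $m$ distinct rankings in a run. It then outputs any ranking. Let $\mathcal L(N,m,T)$ be the infimum over learners of the worst-case expected loss over patient instances.

Call a pair *inverted* in $\sigma$ if its upper member has the smaller $s$. Every patient instance satisfies

$$\operatorname{loss}(\sigma)\ \ge\ e^{-H}\sum_{\{i,j\}\text{ inverted}}\mu_i\mu_j\,|s_i-s_j|. \tag{2}$$

To see this, mark each entity $i$ independently with probability $\mu_i$. Then $V(\sigma)$ is the expected $s$ of the first marked entity, and the optimum is the expected largest marked $s$. Exactly $i$ and $j$ are marked with probability at least $e^{-H}\mu_i\mu_j$, and these events are disjoint.

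**Remark 1.** Some assumption like patience is necessary when $m<N$. Let every $\mu_i=u_i=1$. Let every $c_i=1/2$, except for one random entity whose $c_i$ is 0 or 1 with equal probability. With probability at least $1-m/N$, that entity is never displayed first. The expected loss is therefore at least $(1-m/N)/4$ for every $T$.

## 4. Limits of Learning from Clicks

All instances in this section have equal utilities. We begin with the smallest logs.

**Theorem 1 (Two Rankings Do Not Suffice).** For $N\ge3$, $m\le2$ and every $T$, we have $\mathcal L(N,m,T)=\Omega(1)$.

*Proof Sketch:* An entity that is never clicked may lie between two clickable entities in the first ranking. Whatever the second ranking is, some perturbation preserves all the displayed click probabilities and reverses the CE order of the two. See Appendix A-1. ∎

The next theorem is the main lower bound.

**Theorem 2 (Cube-Root Bound).** For every $\delta\in(0,1)$ there is $k_\delta>0$ such that, for all $N$, all $1\le m\le(1-\delta)N$ and all $T$,

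$$\mathcal L(N,m,T)\ \ge\ k_\delta\min\Big\{1,\ \frac{N}{(mT)^{1/3}}\Big\}.$$

*Proof Sketch:* Take one frequently clicked *anchor* and $N-1$ *light* entities whose click probabilities and hazards are of order $a$. Each light entity belongs above or below the anchor, and a mistake costs order $a$. Clicks on the anchor inform at most $m$ directions of the parameter space. Clicks on light entities measure prefix sums of hazards. The spectrum of the prefix-sum matrix shows that they resolve only $O(N\sqrt{a^3mT})$ further directions. If $a$ is a small multiple of $(mT)^{-1/3}$, a constant fraction of the directions stays unresolved, and this forces a constant fraction of mistakes. See Appendices A-2 and A-3. ∎

Unlimited variety helps, but only to a point.

**Theorem 3 (Square-Root Bound).** For every $m$, we have $\mathcal L(N,m,T)=\Omega(\min\{1,N/\sqrt T\})$.

*Proof Sketch:* One impression carries $O(1)$ Fisher information about each hazard, however small that hazard is. See Appendix A-4. ∎

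**Remark 2.** An online ranker becomes a learner by outputting the ranking it displayed at a uniformly random time. Hence a ranker that uses $m\le(1-\delta)N$ distinct rankings has worst-case cumulative regret at least $k_\delta\min\{T,\,NT^{2/3}/m^{1/3}\}$.

## 5. Optimal Learning

Suppose a group of consecutive entities is kept intact in two rankings. By (1), the ratio of its two click rates measures the change in total hazard above it. We call such a group a *probe*. The learner first finds good probes and then moves other entities across them.

**Theorem 4 (Matching Learners).** On patient instances, there are polynomial-time learners with expected loss

- (a) $O\big(N/(mT)^{1/3}\big)$ for $3\le m\le N$;
- (b) $O(N/\sqrt T)$ for $m\ge N$.

*Proof Sketch:* For (a), a pilot ranking finds the entities with click rate above $(mT)^{-1/3}$. These are divided into cells of size about $m$, and all cells run weighing experiments in parallel. For (b), each probe must carry a constant share of all clicks. Either four such probes exist and work in parallel, or a single entity is such a probe. In the second case the pilot doubles as the baseline of the experiment, so $N$ rankings suffice. See Appendix A-5. ∎

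**Corollary 1.** Fix $N\ge4$ and let $T\to\infty$. Then $\mathcal L(N,m,T)$ has order $1$ for $m\le2$, order $T^{-1/3}$ for $3\le m\le N-1$, and order $T^{-1/2}$ for $m\ge N$.

*Proof.* Combine Theorems 1–4, taking $\delta=1/N$ in Theorem 2. ∎

## 6. Comparison with Logged Abandonment

Now suppose that the log also shows at which entity the user abandoned, or that the user passed the whole list.

**Theorem 5.** With this feedback, the minimax expected loss on patient instances is $\Theta(\min\{1,\sqrt{N/T}\})$ for every $m\ge1$. A polynomial-time learner attains it with one ranking.

*Proof Sketch:* Each $\mu_i$ can be estimated directly with variance $O(\mu_i/T)$. The lower bound uses the instances of Theorem 2. See Appendix A-6. ∎

Thus hiding abandonment multiplies the number of impressions needed by order $N$ when rankings can vary freely. With a constant number $m\ge3$ of rankings and $N>m$, the factor is of order $N^2/\varepsilon$.

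## 7. Conclusion and Future Work

For patient users, the data needed to learn the CE ranking from clicks depends on the variety of the log. For fixed $N\ge4$, three rankings are needed for the worst-case loss to vanish, and $N$ are needed for the square-root rate. For $3\le m\le(1-\delta)N$, the minimax loss depends on $m$ and $T$ only through their product, up to constants depending on $\delta$ and $H$.

The constant $k_\delta$ from our proof decays quickly as $\delta\to0$, so the dependence on $N$ just below the threshold remains open. So does the optimal dependence on $H$. It would also be interesting to know what changes when advertisers bid strategically while the weights of the CE auction are being learned.

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.
2. A. Agarwal, I. Zaitsev, X. Wang, C. Li, M. Najork, T. Joachims. Estimating position bias without intrusive interventions. WSDM, 2019.
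3. G. Aggarwal, J. Feldman, S. Muthukrishnan, M. Pál. Sponsored search auctions with Markovian users. WINE, 2008.
4. R. Balakrishnan, S. Kambhampati. Click Efficiency: A unified optimal ranking for online ads and documents. arXiv:1107.1660, 2011.
5. J. Cao, W. Sun. Dynamic learning of sequential choice bandit problem under marketing fatigue. arXiv:1903.08193, 2019.
6. N. Chen, A. Li, S. Yang. Revenue maximization and learning in products ranking. arXiv:2012.03800, 2020.
7. H. Chernoff. A note on an inequality involving the normal distribution. Annals of Probability, 1981.
8. V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
9. N. Gatti, A. Lazaric, M. Rocco, F. Trovò. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. arXiv:1405.2484, 2014.
10. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
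11. H. Hotelling. Some improvements in weighing and other experimental techniques. Annals of Mathematical Statistics, 1944.
12. D. Kempe, M. Mahdian. A cascade model for externalities in sponsored search. WINE, 2008.
13. B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.
14. T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, 1982.
15. F. Radlinski, T. Joachims. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. AAAI, 2006.
16. D. Simchi-Levi, Y. Xu. Phase transitions and cyclic phenomena in bandits with switching constraints. NeurIPS, 2019.
17. D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.
18. T. Yasuda, A. Nakamura, D. H. Nguyen. Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220, 2026.

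## APPENDIX

Each lower bound averages over a prior on instances. By conditioning on the learner's random choices, we may assume it is deterministic. A *transcript* $\omega$ is its sequence of observations. The transcript determines the displayed rankings and the output.

### A-1. Proof of Theorem 1

Assign roles 1, 2, 3 to three distinct entities chosen uniformly at random. All other entities have $c_i=\gamma_i=0$, and all utilities are 1. The base instance has

$$(c_1,c_2,c_3)=(0.05,\,0.1,\,0),\qquad(\mu_1,\mu_2,\mu_3)=(0.1,\,0.2,\,0.1).$$

Here $s_1=s_2$ and $\sum_ih_i<\ln2$. Consider four directions in the coordinates $(\ln c_2,h_1,h_2,h_3)$.

| Relative order | Direction | Derivative of $\ln(s_1/s_2)$ |
|---|---|---|
| 1 above 2 | $(0,0,1,0)$ | $4$ |
| $2,1,3$ | $(0,1,0,-1)$ | $-9$ |
| $2,3,1$ | $(0,1,1,-1)$ | $-5$ |
| $3,2,1$ | $(-1,0,1,-1)$ | $5$ |

By (1), moving along a direction leaves all click probabilities exactly unchanged, both under the relative order $1,3,2$ and under the orders in that direction's row.

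The prior picks a direction uniformly and moves by $\pm\eta$ along it, with a random sign. Take $\eta$ to be a small absolute constant. Then all eight instances are valid and patient, each has $|s_1-s_2|=\Omega(1)$, and the two signs give opposite CE orders.

With probability $1/6$, the learner's first ranking has relative order $1,3,2$. Fix such an assignment of roles. A transcript involves at most one other ranking. So for some direction, its probability under both signs equals its probability under the base instance. The output inverts 1 and 2 under one of these two signs. Summing over transcripts gives an inversion with probability at least $\frac16\cdot\frac18$. Now apply (2). ∎

### A-2. A Sign Lemma and the Hard Instances

Index coordinates by $0,\dots,N-1$, with unit vectors $e_i$.

**Lemma 1.** For each $\kappa\in(0,1]$ there are $B\ge1$, $\zeta,\rho>0$ and a probability density on $[-B,B]$ with the following property for every $N$.

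Let $z\in\mathbb R^N$ have independent coordinates with this density. Let $\omega$ be a finite-valued observation whose likelihoods $L_\omega(z)$ are positive and smooth on $[-B,B]^N$. Suppose each $\omega$ determines an orthogonal projection $\Pi=\Pi_\omega$ such that

$$\sum_{i\ge1}\Pi_{ii}\ge\kappa N\ \text{ for every }\omega,\qquad \mathbb E\,\|\Pi\,\nabla\ln L_\omega(z)\|^2\le\zeta N.$$

Then, for any guesses $g_i(\omega)\in\{\pm1\}$, the expected number of $i\ge1$ with $g_iz_i\le-1$ is at least $\rho N$.

*Proof.* Let $\Gamma$ denote standard Gaussian measure in any dimension. Choose $M>0$ with $\Gamma(|x|>M)\le\kappa/64$, and put

$$\beta=\Gamma\big(x\le-(M+1)\sqrt{2/\kappa}\big),\qquad\zeta=\beta\kappa^2/112,\qquad\rho=\beta\kappa/8.$$

Let $\chi(x)$ be proportional to $\cos(\pi x/2B)$ on $[-B,B]$ and zero outside, with $\int\chi^2d\Gamma=1$. Take $B$ so large that $\chi^2\le2$ and $\int(\chi')^2d\Gamma\le\zeta/4$. The prior of each coordinate is $\chi^2d\Gamma$. In particular, $\Pr(|z_i|>M)\le\kappa/32$.

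Define $F_\omega(z)=\sqrt{L_\omega(z)}\prod_i\chi(z_i)$, extended by zero outside the cube. This function is Lipschitz, and $F_\omega^2\,d\Gamma$ is the joint law of $(\omega,z)$. The product rule and $\sum_\omega L_\omega=1$ give

$$\sum_\omega\int\|\Pi\nabla F_\omega\|^2d\Gamma\ \le\ \tfrac12\zeta N+2N\!\int(\chi')^2d\Gamma\ \le\ \zeta N. \tag{3}$$

Call $i\ge1$ *good* for $\omega$ if $\Pi_{ii}\ge\kappa/2$. Each $\omega$ has at least $\kappa N/2$ good indices.

Fix $\omega$ and a good $i$, and write $F=F_\omega$. The vector $v=\Pi e_i/\sqrt{\Pi_{ii}}$ has unit length, and $v_i\ge\sqrt{\kappa/2}$. Decompose $z=w+yv$ with $w\perp v$, and let $\bar F(w)$ be the Gaussian average of $F$ over $y$. The Gaussian Poincaré inequality [7] states that $\operatorname{Var}_\Gamma f\le\int(f')^2d\Gamma$ for Lipschitz $f:\mathbb R\to\mathbb R$. Applied on each line, it gives

$$r_{\omega,i}:=\int(F-\bar F)^2d\Gamma\ \le\ \frac2\kappa\int(\Pi\nabla F)_i^2\,d\Gamma. \tag{4}$$

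Set

$$\Psi(z)=\beta^{-1}\mathbf 1\{g_iz_i\le-1\}+2\cdot\mathbf 1\{|z_i|>M\}.$$

On every line $w+\mathbb Rv$, the Gaussian average of $\Psi$ is at least 1. Indeed, $z_i=w_i+yv_i$, so the first term suffices when $|w_i|\le M$ and the second suffices otherwise.

Using $\Psi\le3/\beta$ and $\bar F^2\le2F^2+2(F-\bar F)^2$, we obtain

$$\int F^2d\Gamma=\int\bar F^2d\Gamma+r_{\omega,i}\le\int\Psi\bar F^2d\Gamma+r_{\omega,i}\le2\int\Psi F^2d\Gamma+\frac7\beta r_{\omega,i}.$$

Sum over $\omega$ and its good indices, and apply (3) and (4). If $R$ is the expected number in the statement, then

$$\frac{\kappa N}2\le\frac{2R}\beta+\frac{\kappa N}8+\frac{14\zeta N}{\beta\kappa}=\frac{2R}\beta+\frac{\kappa N}4.$$

Hence $R\ge\rho N$. ∎

**The hard instances.** Given $\kappa$, draw $z$ as in Lemma 1. Take parameters

$$0<a\le\frac1{40BN},\qquad0<\alpha\le\frac aB,\qquad\bar s=\frac a{1-e^{-3a}}\in\Big[\frac13,\,0.35\Big].$$

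All utilities are 1. The anchor is entity 0, and the light entities are $i=1,\dots,N-1$:

$$\mu_0=\tfrac14,\quad c_0=\tfrac14\bar s\,e^{-\alpha z_0};\qquad c_i=a,\quad h_i=3a+\alpha z_i.$$

Then $h_i\in[2a,4a]$, $\gamma_i\ge a/2$ and $c_0\le1/8\le\gamma_0$. The total hazard is at most $\ln(4/3)+4aN<\ln2$. So the instance is patient, and the probability $P_\varnothing$ of no click is at least $1/2$ under every ranking. Every $s_j$ is at least $1/4$.

**Lemma 2.** If the learner's transcript satisfies the hypotheses of Lemma 1, its expected loss on these instances is $\Omega(\rho N\alpha)$.

*Proof.* On $[2a,4a]$, the derivative of $\ln(1-e^{-h})$ is $1/(e^h-1)\ge1/(5a)$. So if $|z_i|\ge1$, then $\ln(s_i/\bar s)$ has the sign of $-z_i$ and magnitude at least $\alpha/(5a)$. Also,

$$|\ln(s_0/\bar s)|\le\alpha B\le\alpha/(40a).$$

Therefore $s_i-s_0$ has the sign of $-z_i$ and magnitude at least $\alpha/(40a)$.

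Put $g_i=1$ if the output places $i$ below the anchor, and $g_i=-1$ otherwise. Whenever $g_iz_i\le-1$, the pair $\{0,i\}$ is inverted. As $\mu_0\mu_i\ge a/4$, this pair contributes $\Omega(\alpha)$ to (2). ∎

### A-3. Proof of Theorem 2

Take $\kappa=\delta^2/4$ and

$$a=\eta\min\{1/N,\,(mT)^{-1/3}\},\qquad\alpha=a/B.$$

Choose $\eta\le1/(40B)$, depending only on $\delta$, so small that

$$J:=\pi N\sqrt{2a^3mT}\ \le\ \min\{\delta/4,\ \zeta/2\}\,N. \tag{5}$$

By Lemma 2, it suffices to construct the projections required by Lemma 1.

**Step 1: Separate the information from the anchor.** At time $t$, let $\phi_{t,j}\in\mathbb R^N$ be the indicator vector of the light entities above $j$, and put $x_t=e_0+\phi_{t,0}$. There are at most $m$ distinct vectors $x_t$. By (1),

$$\nabla\ln P_0=-\alpha x_t,\qquad\nabla\ln P_j=-\alpha\phi_{t,j}\quad(j\ge1),$$

$$\nabla\ln P_\varnothing=\frac\alpha{P_\varnothing}\Big(P_0x_t+\sum_{j\ge1}P_j\phi_{t,j}\Big).$$

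Let $\xi_t$ be the expression for the observed outcome with its $x_t$ term deleted, and let $S_t=\sum_{r\le t}\xi_r$. Then

$$\nabla\ln L_\omega-S_T\in\operatorname{span}\{x_1,\dots,x_T\}. \tag{6}$$

Given $z$ and the past, $\xi_t$ has mean zero. Its covariance is

$$\alpha^2\Big(\sum_{j\ge1}P_j\phi_{t,j}\phi_{t,j}^\top+\frac{bb^\top}{P_\varnothing}\Big),\qquad b=\sum_{j\ge1}P_j\phi_{t,j}.$$

We have $\sum_{j\ge1}P_j\le P_\varnothing$, $P_j\le a$ and $\alpha\le a$. By Cauchy–Schwarz, the covariance is bounded in the semidefinite order by

$$G_t=2a^3\sum_{j\ge1}\phi_{t,j}\phi_{t,j}^\top.$$

This matrix depends only on the ranking displayed at time $t$. Put $\Lambda_t=I+\sum_{r\le t}G_r$.

**Step 2: Every transcript has $\ln\det\Lambda_T\le J$.** After reordering coordinates, $\sum_{j\ge1}\phi_{t,j}\phi_{t,j}^\top$ is the matrix $(\min\{i,j\})_{i,j\le d}$ with $d=N-2$, padded with zeros. The eigenvalues of this classical matrix are

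$$\frac1{4\sin^2\frac{(2k-1)\pi}{4d+2}}\ \le\ \frac{N^2}{k^2},\qquad k=1,\dots,d.$$

So a ranking with matrix $G$ that is displayed $n$ times satisfies

$$\ln\det(I+nG)\le\int_0^\infty\ln\Big(1+\frac{2a^3nN^2}{k^2}\Big)dk=\pi N\sqrt{2a^3n}.$$

For positive semidefinite $A$ and $A'$, we have $\det(I+A+A')\le\det(I+A)\det(I+A')$. The display counts of the at most $m$ rankings sum to $T$, so their square roots sum to at most $\sqrt{mT}$. The claim follows.

**Step 3: Bound the remaining information.** The matrix $\Lambda_t$ is determined before outcome $t$ is seen, and $\Lambda_t\succeq\Lambda_{t-1}$. Hence

$$\mathbb E\big[S_t^\top\Lambda_t^{-1}S_t\mid z,\text{past}\big]\le S_{t-1}^\top\Lambda_{t-1}^{-1}S_{t-1}+\operatorname{tr}(\Lambda_t^{-1}G_t).$$

Applying $1-x\le-\ln x$ to the eigenvalues of $\Lambda_t^{-1}\Lambda_{t-1}$ bounds the trace by $\ln\det\Lambda_t-\ln\det\Lambda_{t-1}$. Summing over $t$ gives

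$$\mathbb E\big[S_T^\top\Lambda_T^{-1}S_T\big]\le J. \tag{7}$$

**Step 4: Choose the projection.** Take the span of the eigenvectors of $\Lambda_T$ with eigenvalue at most 2. Let $W$ be its intersection with the orthogonal complement of all the $x_t$, and let $\Pi$ project onto $W$. By (5), (6) and (7),

$$\mathbb E\|\Pi\nabla\ln L_\omega\|^2=\mathbb E\|\Pi S_T\|^2\le2J\le\zeta N.$$

All eigenvalues of $\Lambda_T$ are at least 1, so by Step 2 at most $J/\ln2$ of them exceed 2. Thus

$$\dim W\ge N-m-J/\ln2\ge\delta N/2>0.$$

Since $W\perp x_1$, we have $\Pi_{00}\le1-1/\|x_1\|^2\le1-1/N$. Therefore

$$\sum_{i\ge1}\Pi_{ii}\ge\dim W-1+1/N.$$

If $\dim W\ge2$, this is at least $\delta N/4\ge\kappa N$. If $\dim W=1$, then $\delta N\le2$, and so $1/N\ge\kappa N$. Both hypotheses of Lemma 1 hold. ∎

### A-4. Proof of Theorem 3

Use the hard instances with $\kappa=1/2$, $\Pi=I$ and $a=1/(40BN)$. By the formulas in Step 1 of Appendix A-3 and $P_\varnothing\ge1/2$, each partial derivative of the log probability of an outcome has magnitude at most $\alpha$. Given $z$, the gradients from successive impressions are martingale differences. Hence $\mathbb E\|\nabla\ln L_\omega\|^2\le TN\alpha^2$.

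Take $\alpha=\min\{a/B,\sqrt{\zeta/T}\}$ and apply Lemma 2. ∎

### A-5. Proof of Theorem 4

The first lemma turns estimates into a ranking. The next two produce the estimates.

**Lemma 3.** Let the set $K$ occupy consecutive positions in a ranking $\sigma_1$. From estimates $\tilde p_j\in[0,1]$ and $\hat h_j\in[0,H]$ for $j\in K$, one can compute by sorting a ranking whose loss is at most

$$c(K^c)+O\Big(\sum_{j\in K}|\tilde p_j-P_j(\sigma_1)|+\sum_{i\in K}c(K\setminus\{i\})\,|\hat h_i-h_i|\Big).$$

*Proof.* Moving the entities outside $K$ to the bottom of an optimal ranking costs at most $c(K^c)$. So consider only rankings with $K$ on top.

Put $\hat c_j=\tilde p_j\exp(\sum\hat h_i)$, where the sum is over the $i\in K$ above $j$ in $\sigma_1$. Define $\hat V$ on orders of $K$ by substituting $\hat c$ and $\hat h$ in (1). Sort by decreasing $u_j\hat c_j/(1-e^{-\hat h_j})$, with zero estimated hazards first. Adjacent swaps show that this order maximizes $\hat V$.

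Let $\lambda\ge e^{-H}$ be the probability of reaching $K$ in $\sigma_1$. For $\sigma$ with $K$ on top and $j\in K$,

$$\lambda P_j(\sigma)=P_j(\sigma_1)\exp\Big(\sum_{i\in K\setminus\{j\}}\epsilon_{ij}h_i\Big)$$

with coefficients $\epsilon_{ij}\in\{0,\pm1\}$. The estimated click probability is the same expression with $\tilde p_j$ and $\hat h$ in place of $P_j(\sigma_1)$ and $h$.

If $\hat h(K)\le2H+1$, all exponents are bounded. The two expressions then differ by

$$O\Big(|\tilde p_j-P_j(\sigma_1)|+c_j\sum_{i\in K\setminus\{j\}}|\hat h_i-h_i|\Big).$$

Summing over $j$ bounds $|\hat V-\lambda V|$ uniformly, which proves the claim.

Otherwise, let $i^*$ maximize $c_i$ on $K$. The errors $|\hat h_i-h_i|$ for $i\ne i^*$ sum to more than 1, and each has weight at least $c(K)/2$. With an implied constant of at least 2, the stated bound is then at least $\sum_ic_i$, which bounds every loss. ∎

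**Lemma 4.** Let $Y$ be consecutive, with the same internal order, in two rankings. Let $A$ and $A'$ be the sets above it. From $n$ impressions of each ranking, one can estimate $h(A)-h(A')$ with mean squared error $O(\min\{1,1/(n\,c(Y))\})$.

*Proof.* The probabilities $Q$ and $Q'$ of a click in $Y$ are at least $e^{-H}c(Y)$, and $Q'=Qe^{h(A)-h(A')}$. Use the logarithm of the ratio of their empirical frequencies, clipped to $[-H,H]$. Use 0 if either frequency vanishes.

The error is always at most $2H$. By Chebyshev's inequality, a frequency has relative error above $1/2$ with probability $O(1/(n\,c(Y)))$. Otherwise the error is at most twice the sum of the two relative errors, whose second moments are $O(1/(n\,c(Y)))$. ∎

Given a baseline ranking in which $Y$ is consecutive, a *flip* of a set $D$ is any ranking that keeps $Y$ intact and moves exactly the entities of $D$ to the other side of $Y$.

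**Lemma 5.** Let $X$ be disjoint from $Y$. There are $|X|$ subsets of $X$, together covering $X$, with the following property. Displaying the baseline and one flip of each subset, $n$ times each, gives estimates $\hat h_i\in[0,H]$ with

$$\mathbb E\sum_{i\in X}|\hat h_i-h_i|=O\Big(\sqrt{\frac{|X|}{n\,c(Y)}}\Big).$$

*Proof.* Split $X$ into pieces by repeatedly removing a largest piece whose size has the form $d=2^r-1$. Each removal takes at least half of what remains, so $\sum\sqrt d\le4\sqrt{|X|}$.

Index a piece by the nonzero vectors of $\mathbb F_2^r$. For each nonzero $y$, use the subset $\{i:\langle i,y\rangle=1\}$. The incidence matrix $A$ of these $d$ subsets satisfies

$$A^\top A=2^{r-2}(I+\mathbf 1\mathbf 1^\top)\succeq\tfrac d4I.$$

Give each hazard a plus sign if its entity is above $Y$ in the baseline, and a minus sign otherwise. Lemma 4 estimates each coordinate of $A$ times this signed vector. After inverting $A$, the expected total squared error on the piece is $O(1/(n\,c(Y)))$. This step needs no independence between the estimates.

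Restore the signs and clip to $[0,H]$. By Cauchy–Schwarz, the expected total absolute error on the piece is $O(\sqrt{d/(n\,c(Y))})$. Sum over the pieces. ∎

**The pilot.** We may assume $m\le N$. We may also assume $T\ge N^2$, since otherwise both bounds exceed 1. Put $\theta=T^{-1/2}$.

Display an arbitrary ranking $\sigma_0$ for $\lfloor T/2\rfloor$ impressions. Let $p_i=P_i(\sigma_0)$, and let $\hat p_i$ be its empirical frequency. By Bernstein's inequality, $|\hat p_i-p_i|\le(p_i+\theta)/2$ for all $i$, except with probability $2Ne^{-\Omega(\sqrt T)}=O(N\theta)$. This failure probability is within both bounds, since $m\le N\le\sqrt T$. Condition on a successful pilot, so that

$$(2\hat p_i-\theta)/3\ \le\ p_i\ \le\ 2\hat p_i+\theta. \tag{8}$$

Each design below has at most $m$ rankings, counting $\sigma_0$. Display each of them on $n=\lfloor T/(2m)\rfloor$ fresh impressions. Let $\tilde p_j$ be the click frequencies under the design's reference ranking $\sigma_1$. Then

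$$\mathbb E\sum_j|\tilde p_j-P_j(\sigma_1)|\le\sqrt{N/n}=O(N\theta).$$

It remains to bound $c(K^c)$ and the weighted hazard errors in Lemma 3. The weights are at most $H$.

**Part (a).** Put $\tau=(mT)^{-1/3}\ge\theta$ and $K=\{i:\hat p_i\ge\tau\}$. By (8), $c(K^c)=O(N\tau)$, and $c_i\ge\tau/3$ on $K$. If $|K|\le1$, put $K$ first and stop.

*Case $m\in\{3,4\}$.* Let $f$ be the first member of $K$ in $\sigma_0$, and let $Z$ be the set above it. Pair up the members of $K$. If $|K|$ is odd, leave out one entity $x\ne f$.

The ranking $\sigma_1$ lists $Z$, then $x$ if it exists, then the pairs beginning with $f$, and then the rest. The ranking $\sigma_2$ swaps the two members of every pair.

Apply Lemma 4 to $\sigma_1$ and $\sigma_2$ to estimate the hazard of each paired entity, with its partner as the probe. Apply it to $\sigma_0$ and $\sigma_1$, with probe $f$, to estimate $h_x$. Clip to $[0,H]$. The expected total error is $O(N/\sqrt{n\tau})=O(N\tau)$.

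*Case $m\ge5$.* Split $K$ into $\lceil|K|/(m-2)\rceil=O(N/m)$ cells of nearly equal size. Each cell has between 2 and $m-2$ members. Divide it into two halves whose sizes differ by at most one. Let $\sigma_1$ list the cells one after another, with each half consecutive, followed by the rest.

In each cell, apply Lemma 5 to each half, with the other half as the probe. This needs at most $m-2$ flips, and all can be performed inside the cell. A flip in one cell does not change the set above any other cell. So all the cells can share $m-2$ rankings.

Each cell has expected error $O(1/\sqrt{n\tau})$. The total is

$$O\Big(\frac Nm\sqrt{\frac m{T\tau}}\Big)=O(N\tau).$$

**Part (b).** Now $m=N$. Let $K$ contain all the entities, and put $C=\sum_ic_i$ and $\hat P=\sum_i\hat p_i$. If $\hat P\le8N\theta$, then $C=O(N\theta)$ by (8), and any ranking will do.

Otherwise, call a set *heavy* if its $\hat p$-values sum to at least $\hat P/8$. By (8), $C=O(\hat P)$, and every heavy set $Y$ has $c(Y)\ge\hat P/24=\Omega(C)$. So an application of Lemma 5 with a heavy probe has expected weighted error

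$$C\cdot O\big(\sqrt{N/(nC)}\big)=O(N\theta). \tag{9}$$

*Case 1: no single entity is heavy.* Then $N\ge9$. Deal the entities cyclically into four groups, in decreasing order of $\hat p_i$. The group totals differ by at most $\max_i\hat p_i<\hat P/8$, so every group is heavy.

Form two cells of two groups each, and proceed as in the case $m\ge5$. This uses at most $2+2\lceil N/4\rceil\le N$ rankings, and (9) applies.

*Case 2: some entity, say 1, is heavy.* Take $\sigma_1=\sigma_0$. Apply Lemma 5 with baseline $\sigma_0$, probe $\{1\}$, and $X$ the set of all other entities. This uses at most $N$ rankings, and (9) covers every hazard except $h_1$.

Let entity 2 maximize $\hat p_i$ over $i\ne1$. One of the flips reverses the order of 1 and 2. Apply Lemma 4 to this flip and $\sigma_0$, with probe $\{2\}$. It estimates $\pm h_1$ plus a signed sum of other hazards. Substitute their estimates, solve for $h_1$, and clip to $[0,H]$. Then

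$$\mathbb E|\hat h_1-h_1|\le\mathbb E\sum_{i\ne1}|\hat h_i-h_i|+O\big(\min\{1,(nc_2)^{-1/2}\}\big).$$

The weight of this error in Lemma 3 is $C-c_1$, so (9) covers the first term. For the second, (8) gives $p_i\le3p_2+2\theta$ for every $i\ne1$. Hence

$$C-c_1=O(\min\{1,Nc_2\}+N\theta)=O(\sqrt{Nc_2}+N\theta).$$

The second term therefore contributes $O(\sqrt{N/n}+N\theta)=O(N\theta)$. ∎

### A-6. Proof of Theorem 5

**Upper bound.** Display one ranking $T$ times. Let $n_i$ be the number of views of entity $i$. Let $\hat\mu_i$ be the fraction of those views that end the session at $i$, with $\hat\mu_i=0$ if $n_i=0$. The count $n_i$ is binomial with success probability at least $e^{-H}$. Conditioning on it gives

$$\mathbb E(\hat\mu_i-\mu_i)^2\le\mu_i\,\mathbb E\frac2{n_i+1}\le\frac{2e^H\mu_i}T.$$

Set $\hat h_i=-\ln(1-\min\{\hat\mu_i,1-e^{-H}\})$. This map is $e^H$-Lipschitz, and $\sum_i\mu_i\le H$. So $\mathbb E\sum_i|\hat h_i-h_i|=O(\sqrt{N/T})$. The click frequencies also have expected total error at most $\sqrt{N/T}$. Apply Lemma 3 with $K$ the set of all entities.

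**Lower bound.** Use the hard instances with $\kappa=1/2$, $\Pi=I$ and $a=1/(40BN)$. The likelihood is now a product with one factor for each view, and a view of $i$ depends only on $z_i$.

For a light entity, the Fisher information of one view is at most $\alpha^2(1+1/\gamma_i)\le3\alpha^2/a$. For the anchor it is $\alpha^2c_0^2(1/c_0+1/\gamma_0)\le\alpha^2$. The scores of successive views are martingale differences, so

$$\mathbb E\|\nabla\ln L_\omega\|^2\le3TN\alpha^2/a.$$

Take $\alpha=\min\{a/B,\sqrt{\zeta a/(3T)}\}$. Lemma 2 gives expected loss $\Omega(\min\{1,\sqrt{N/T}\})$. ∎
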